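\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\DL}{\textsl{DL-Lite}}
\newcommand{\LTL}{\textsl{LTL}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\RPR}{\mathrm{RPR}}
\newcommand{\AC}{\mathrm{AC}^0}
\newcommand{\NC}{\mathrm{NC}^1}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\A}{\mathcal A}
\newcommand{\TO}{\mathcal O}
\newcommand{\Z}{\mathbb Z}
\newcommand{\q}{\boldsymbol q}
\newcommand{\nm}[1]{\mathsf{#1}}
\newcommand{\beg}{{\vdash}}
\newcommand{\fin}{{\dashv}}

\title{First-Order Rewritability of Atomic Queries in\\ Horn Temporal \DL{} Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the combinations of \DL{} with linear temporal logic \LTL{} that have Horn role inclusions, every atomic ontology-mediated query can be answered in $\NC$ for data complexity. Artale, Kontchakov, Kovtunova, Ryzhikov, Wolter and Zakharyaschev asked how hard it is to recognise the queries that are first-order rewritable. With the temporal dimension alone, this problem is \textsc{ExpSpace}-complete, and with the object dimension alone it is trivial. We prove that with both dimensions it is undecidable.

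Given a two-counter machine, we construct an atomic query that is $\FO(<)$-rewritable over all data instances if the machine halts, and $\NC$-hard otherwise. The ontology consists of Horn concept and role inclusions with the next- and previous-time operators. It has no inverse roles, creates no new objects, and has no recursion along paths of objects. It follows that $\FO(<)$-rewritability, $\FO(<,\equiv)$-rewritability and membership in $\AC$ are undecidable for such queries, and that the size of the smallest rewriting has no computable bound. We also show that $\FO(\RPR)$-rewritability is undecidable for positive temporal instance queries under ontologies with box operators, Krom concept inclusions and core role inclusions.
\end{abstract}

\section{Introduction}

In ontology-based data access, a query is posed together with an ontology, and the pair, an ontology-mediated query (OMQ), is answered by rewriting it into a database query. The \DL{} logics (Calvanese et al., 2007) were designed so that a first-order rewriting always exists. Timestamped data calls for ontologies that also describe how objects and their relationships change, and for these the guarantee is lost.

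Artale et al.\ (2022) introduced a family of two-dimensional languages $\DL^{o}_{c/r}$, in which \LTL{} operators apply to both concepts and roles. Here $c$ and $r$ give the clausal form of the concept and role inclusions, and $o$ lists the temporal operators. They considered atomic queries (OMAQs) and positive temporal instance queries (OMPIQs), with three target languages. The first two, $\FO(<)$ and its extension $\FO(<,\equiv)$ by congruence predicates, place query answering in $\AC$. The third, $\FO(\RPR)$, adds relational primitive recursion and places it in $\NC$. They proved that all $\DL^{\Box\nxt}_{bool/horn}$ OMAQs and all $\DL^{\Box\nxt}_{horn}$ OMPIQs are $\FO(\RPR)$-rewritable, and that some of them are $\NC$-hard.

A system that supports these languages should use recursion only for the queries that need it. Artale et al.\ (2022, Section~8) therefore asked for the complexity of deciding whether a given $\DL^{\Box\nxt}_{bool/horn}$ OMAQ or OMPIQ is rewritable into each of the three languages. There are good reasons to expect an algorithm, at least for OMAQs. Without time, all of them are rewritable. Without roles, the problem is \textsc{ExpSpace}-complete (Kurucz et al., 2023). Moreover, over consistent data, whether an individual is an answer depends only on its own timeline and on the timelines of the edges incident to it, all of which are processed by finite automata. Our main result is that no algorithm exists.

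\medskip\noindent\textbf{Theorem A.}
\emph{Given a two-counter machine $M$, one can compute a $\DL^{\nxt}_{horn}$ OMAQ $\q_M$ that is $\FO(<)$-rewritable if $M$ halts, and $\NC$-hard for data complexity otherwise. Consequently, $\FO(<)$-rewritability, $\FO(<,\equiv)$-rewritability and membership in $\AC$ are undecidable for $\DL^{\nxt}_{horn}$ OMAQs.}

\medskip
Rewritability is meant over all data instances, including those that use the auxiliary symbols of the ontology. Hardness is meant under non-uniform $\AC$ reductions. The ontology of $\q_M$ has no inverse roles and no existential restrictions on the right-hand side of inclusions, and the hard data instances are stars: one individual and its neighbours.

The same authors asked how large minimal rewritings can be. An $\FO(\RPR)$-rewriting of $\q_M$ can always be computed, but removing the recursion from it can be arbitrarily expensive.

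\medskip\noindent\textbf{Theorem B.}
\emph{There is no computable function $f$ such that every $\FO(<)$-rewritable $\DL^{\nxt}_{horn}$ OMAQ $\q$ has an $\FO(<,\equiv)$-rewriting of size at most $f(|\q|)$.}

\medskip
For the third target language, the question is non-trivial only for OMPIQs with non-Horn ontologies. A separate and simpler reduction settles it.

\medskip\noindent\textbf{Theorem C.}
\emph{Given a deterministic Turing machine $M$, one can compute a $\DL^{\Box}_{krom/core}$ OMPIQ that is $\FO(<)$-rewritable if $M$ accepts the empty input, and \textsc{PSpace}-hard for data complexity if $M$ rejects it. Consequently, $\FO(\RPR)$-rewritability of such OMPIQs is undecidable.}

\medskip
Together, Theorems A and C answer all cases of the question; see Table~\ref{tab}.

\begin{table}[t]
\centering
\begin{tabular}{lccc}\toprule
 & $\FO(<)$ & $\FO(<,\equiv)$ & $\FO(\RPR)$\\\midrule
$\DL^{\Box\nxt}_{bool/horn}$ OMAQs & undecidable [A] & undecidable [A] & always rewritable\\[2pt]
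$\DL^{\Box\nxt}_{horn}$ OMPIQs & undecidable [A] & undecidable [A] & always rewritable\\[2pt]
$\DL^{\Box\nxt}_{bool/horn}$ OMPIQs & undecidable [A] & undecidable [A] & undecidable [C]\\\bottomrule
\end{tabular}
\caption{Deciding rewritability. The two positive entries are due to Artale et al.\ (2022).}\label{tab}
\end{table}

To see how Theorem A is possible, suppose that the timeline of an individual carries a word over a finite group. A first-order formula cannot compute the products of the prefixes of this word, but it can check them once they are supplied. Now let each outgoing edge carry a \emph{claim} about these products, and ask whether every instant is the subject of a claim and some claim is false. This query is first-order if the permitted form of the claims forces every complete set of true claims to give the products away. We make this depend on the halting of $M$. The proof has four steps.

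\begin{description}
\item[(enc)] We express any such system of claims by an OMAQ, in a way that survives arbitrary auxiliary facts in the data.
\item[(bnd)] We design claims about a hidden pointer. If $M$ halts, they leave boundedly many possibilities for the information that the pointer passes on. Otherwise, they need not exclude any position of the pointer.
\item[(dec)] We chain pointers by order-preserving maps. Chains of bounded width can be followed in $\FO(<)$, and this reveals all prefix products.
\item[(hard)] Chains of logarithmic width can evaluate $\NC$ formulas. With them we build a polynomial-size data instance in which the group word stores the pointers, and the pointers in turn justify a claim about each instant that needs one.
\end{description}

After a discussion of related work, Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:claims} carries out \textbf{(enc)}, and Section~\ref{sec:tokens} prepares \textbf{(bnd)}. Section~\ref{sec:main} completes the proofs of Theorems A and B, and Section~\ref{sec:rpr} proves Theorem C. Section~\ref{sec:concl} lists open problems.

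\subsection{Related Work}

Without time, first-order rewritability is undecidable for datalog (Gaifman et al., 1993), but decidable for monadic datalog (Cosmadakis et al., 1988) and for atomic queries in expressive description logics (Bienvenu et al., 2014). Uniform rewritability results for propositional \LTL{} OMQs were obtained by Artale et al.\ (2021). Such OMQs define regular languages, and Kurucz et al.\ (2023) used the algebraic characterisations of Sch\"utzenberger (1965) and Barrington et al.\ (1992) to decide their rewritability.

The closest result in two dimensions is due to Artale et al.\ (2025). For connected linear monadic datalog with next- and previous-time operators, they decide the data complexity of a given query. With the operator `eventually', they prove that membership in $\AC$ is undecidable. Their reduction lays out a computation along a path of objects, follows it by recursion, and yields \textsc{NL}-complete queries when the machine does not halt. Our Theorem C belongs to this tradition. Theorem A cannot be proved in this way, because temporal \DL{} OMAQs with Horn role inclusions have no such recursion and all lie in $\NC$. Another undecidable definability problem in a finite-state setting is that for \emph{positive} first-order logic on words (Kuperberg, 2023). There the restriction on the target logic is essential, whereas our lower bound applies to all $\AC$ circuits.

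We borrow three techniques. Running a counter machine on a lossy budget, with a restart on halting, comes from the theory of reset nets and lossy counter machines (Dufourd et al., 1998; Mayr, 2003). Group programs for formulas are due to Barrington (1989). Evaluating formulas by order-preserving programs is in the spirit of Barrington et al.\ (1998).

\section{Temporal \DL{} and Ontology-Mediated Queries}\label{sec:prelim}

We use the definitions of Artale et al.\ (2022). A \emph{role} is a role name or its inverse. A \emph{basic concept} is a concept name or $\exists S$, for a role $S$. Both may be prefixed by $\nxt_F$ and $\nxt_P$ (at the next and previous instant) and by $\Box_F$ and $\Box_P$ (at all later and all earlier instants). An \emph{ontology} is a finite set of inclusions
\[
\vartheta_1\sqcap\dots\sqcap\vartheta_k\ \sqsubseteq\ \vartheta_{k+1}\sqcup\dots\sqcup\vartheta_{k+m},
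\]
in which the $\vartheta_i$ are all concepts or all roles of this form. An inclusion is \emph{horn} if $m\le1$, \emph{krom} if $k+m\le2$, and \emph{core} if both hold; \emph{bool} means no restriction. In $\DL^o_{c/r}$, concept inclusions have form $c$, role inclusions have form $r$, and only the operators in $o$ occur. We write one subscript if $c=r$. Interpretations have a constant domain and time line $(\Z,<)$, and inclusions must hold at all instants.

An \emph{ABox} $\A$ is a finite set of facts $A(a,t)$ and $S(a,b,t)$ with $t\in\Z$. The interval $\nm{tem}(\A)$ runs from its least to its greatest timestamp. An \emph{OMPIQ} is a pair $(\TO,\varkappa)$ of an ontology and a concept built from concept names and $\top$ by $\sqcap$, $\sqcup$, $\exists S.\varkappa'$ and the \LTL{} operators, including $\Diamond_F$ and $\Diamond_P$. It is an \emph{OMAQ} if $\varkappa$ is a basic concept. A \emph{certain answer} over $\A$ is a pair $(a,t)$, with $a$ an individual of $\A$ and $t\in\nm{tem}(\A)$, such that $a$ satisfies $\varkappa$ at $t$ in all models of $\TO$ and $\A$.

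A formula $\boldsymbol Q(x,t)$ is a \emph{rewriting} of a query if it defines the certain answers in every ABox, viewed as a finite structure with the order $<$ on $\nm{tem}(\A)$. Artale et al.\ (2022) represent individuals by numbers from $\nm{tem}(\A)$. This makes no difference to us: our rewritings never compare individuals and ignore those without facts, and our lower bounds are complexity-theoretic. We need only two facts about the larger target languages. First-order formulas with any numerical predicates are evaluated in $\AC$, which does not contain parity (Furst et al., 1984). Formulas of $\FO(\RPR)$ are evaluated in uniform $\NC$ (Compton \& Laflamme, 1990), and so in logarithmic space.

From now on, \emph{definable} means definable in $\FO(<)$. A deterministic finite automaton (DFA) is \emph{counter-free} if there is $n$ such that $u^n$ and $u^{n+1}$ act in the same way on its states, for all words $u$. Every language accepted by a counter-free DFA is definable, and the minimal DFA of a definable language is counter-free (Sch\"utzenberger, 1965; McNaughton \& Papert, 1971). We use this in the following form.

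\begin{lemma}\label{sweep}
Fix a counter-free DFA. Suppose that $\FO(<)$-formulas, possibly with parameters, assign at most one letter to each instant and define a set $X^0_s$ of instants for each state $s$. Let $X_s\supseteq X_s^0$ be the least sets such that $t\in X_{s\cdot\theta}$ whenever $t-1\in X_s$ and $t$ carries the letter $\theta$. Then the $X_s$ are definable. The same holds with $t+1$ in place of $t-1$.
\end{lemma}
\begin{proof}
We have $t\in X_s$ iff there are $s'$ and $t'\le t$ with $t'\in X^0_{s'}$ such that all instants in $(t',t]$ carry letters and these letters lead from $s'$ to $s$. The words leading from $s'$ to $s$ form a definable language.
\end{proof}

We call an application of Lemma~\ref{sweep} a \emph{sweep}.

\section{Claim Systems and Their OMAQs}\label{sec:claims}

\begin{definition}\em
A \emph{claim system} $\mathcal C$ consists of a finite group $G$, finite alphabets $\Sigma$ and $\Delta$, a map $\sigma\mapsto\hat\sigma$ from $\Sigma$ to $G$, a set of \emph{marked} letters in $\Delta$, and definable languages
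\[
\nm{Adm}\subseteq(\Sigma\times\Delta)^*,\qquad \nm{True}\subseteq(\Sigma\times\Delta\times G)^*.
\]
Each word in $\nm{Adm}$ must have exactly one position with a marked letter.

For $w=w_1\dots w_n\in\Sigma^n$, the \emph{value} of position $t$ is $p(t)=\hat w_1\cdots\hat w_t$. A \emph{claim} is a word $y\in\Delta^n$ with $(w,y)\in\nm{Adm}$. Its \emph{subject} is its marked position, and it is \emph{true} if $(w,y,p)\in\nm{True}$. A \emph{disclosure} is a pair $(t,g)$ of a position and an element of $G$, and it is \emph{true} if $p(t)=g$.

An \emph{instance} $\mathcal I=(w,Y,D)$ consists of a word $w$, a finite family $Y$ of claims and a set $D$ of disclosures. It is \emph{complete} if each position is the subject of a claim in $Y$ or is disclosed in $D$. It is \emph{sound} if all of its claims and disclosures are true.
\end{definition}

We view an instance as a two-sorted structure, with ordered positions and unordered claims. Its predicates give the letters of $w$, the letters of each claim, and the disclosures. The system is \emph{decodable} if there are $\FO(<)$-formulas $\pi_g(t)$, for $g\in G$, such that $\pi_g$ defines $\{t\mid p(t)=g\}$ in every complete and sound instance.

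\begin{example}\em
Let $\Sigma=G=\Z_2$. If each claim names the value of its subject, the system is decodable. If each claim merely says that the value of its subject is $0$ or $1$, it is not. In that case every word has a complete and sound instance whose claims say nothing, and decoding would define parity.
\end{example}

An instance $\mathcal I$ with $|w|=n$ is represented by a star-shaped ABox $\A_{\mathcal I}$. We use end markers $\beg$ and $\fin$, concept names $W_\alpha$ for $\alpha\in\Sigma\cup\{\beg,\fin\}$, role names $L_\beta$ for $\beta\in(\Sigma\times\Delta)\cup\{\beg,\fin\}$, and role names $\nm{Out}_g$ for $g\in G$. The ABox consists of
\begin{align*}
&W_{\beg}(a,0),\quad W_{w_t}(a,t),\quad W_{\fin}(a,n+1), &&\text{for }1\le t\le n,\\
&L_{\beg}(a,b_y,0),\quad L_{(w_t,y_t)}(a,b_y,t),\quad L_{\fin}(a,b_y,n+1), &&\text{for }y\in Y\text{ and }1\le t\le n,\\
&\nm{Out}_g(a,b_0,t), &&\text{for }(t,g)\in D.
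\end{align*}

\begin{lemma}\label{enc}
Given a claim system $\mathcal C$, one can compute a $\DL^{\nxt}_{horn}$ OMAQ $\q_{\mathcal C}=(\TO,\nm{Goal})$ with the following properties.

$(i)$ For any complete instance $\mathcal I$ with $|w|=n$, the pair $(a,n+1)$ is a certain answer over $\A_{\mathcal I}$ iff $\mathcal I$ is not sound.

$(ii)$ If $\mathcal C$ is decodable, then $\q_{\mathcal C}$ is $\FO(<)$-rewritable.
\end{lemma}

The difficulty in $(ii)$ is that an ABox may assert any auxiliary fact. For instance, a predicate meaning `this instant is the subject of a claim' could simply be asserted everywhere. So we never record that a check has succeeded. Instead, we pass the information of interest \emph{through} the check. The value of a subject is carried through the automaton for $\nm{Adm}$, so that an ABox can skip this automaton only by disclosing a value. In the same way, the report of an error is carried through the test for completeness.

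\begin{proof}
Take counter-free DFAs for $\nm{True}$ and $\nm{Adm}$, with states denoted by $s$ and $r$, and initial states $s_0$ and $r_0$, respectively. The ontology $\TO$ declares distinct $W_\alpha$ disjoint and distinct $L_\beta$ disjoint. It also contains $W_\alpha\sqcap\exists L_\beta\sqsubseteq\bot$, unless $\alpha$ and $\beta$ are the same end marker or $\beta\in\{\alpha\}\times\Delta$. Its other inclusions are listed below, where $g,g'\in G$, $\sigma\in\Sigma$ and $\theta=(\sigma,\delta)\in\Sigma\times\Delta$; we call $\theta$ marked if $\delta$ is.

The values are computed on the individual, and again on each edge, where the truth of the claim is checked as well:
\begin{gather}
W_{\beg}\sqsubseteq P_1,\qquad \nxt_P P_g\sqcap W_\sigma\sqsubseteq P_{g\hat\sigma},\label{r:P}\\
L_{\beg}\sqsubseteq T_{1,s_0},\qquad
\nxt_P T_{g,s}\sqcap L_\theta\sqsubseteq T_{g\hat\sigma,\;s\cdot(\theta,g\hat\sigma)},\qquad
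\nxt_P T_{g,s}\sqcap L_{\fin}\sqsubseteq\nm{Bad}\quad(s\text{ rejecting}).\label{r:T}
\end{gather}
The value of the subject is picked up, taken to the left end, carried through the automaton for $\nm{Adm}$, and returned:
\begin{gather}
T_{g,s}\sqcap L_\theta\sqsubseteq U_g\quad(\theta\text{ marked}),\label{r:pick}\\
\nxt_F U_g\sqcap L_\theta\sqsubseteq U_g,\qquad \nxt_F U_g\sqcap L_{\beg}\sqsubseteq V_{g,r_0},\label{r:U}\\
\nxt_P V_{g,r}\sqcap L_\theta\sqsubseteq V_{g,\,r\cdot\theta},\qquad
\nxt_P V_{g,r}\sqcap L_{\fin}\sqsubseteq Z_g\quad(r\text{ accepting}),\label{r:V}\\
\nxt_F Z_g\sqcap L_\theta\sqsubseteq Z_g,\qquad
Z_g\sqcap L_\theta\sqsubseteq\nm{Out}_g\quad(\theta\text{ marked}).\label{r:Z}
\end{gather}
Finally, errors are detected, taken to the left end, and carried through the test for completeness:
\begin{gather}
\exists\nm{Bad}\sqsubseteq\nm{Err},\qquad
P_g\sqcap C\sqsubseteq\nm{Err}\quad(C\in\{P_{g'},\exists T_{g',s},\exists\nm{Out}_{g'}\},\ g'\ne g),\label{r:err}\\
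\nxt_F\nm{Err}\sqcap W_\alpha\sqsubseteq\nm{Err}\quad(\alpha\ne\fin),\qquad
\nm{Err}\sqcap W_{\beg}\sqsubseteq N,\label{r:back}\\
\nxt_P N\sqcap W_\sigma\sqcap\exists\nm{Out}_g\sqsubseteq N,\qquad
\nxt_P N\sqcap W_{\fin}\sqsubseteq\nm{Goal}.\label{r:N}
\end{gather}
These inclusions are datalog rules. Each has a premise at the instant of its conclusion, so all derived facts lie in $\nm{tem}(\A)$. The predicates $W_\alpha$ and $L_\beta$ are never derived, so inconsistency is definable. Over a consistent ABox, $(a,\ell)$ is a certain answer iff $\nm{Goal}(a,\ell)$ is derivable.

\smallskip
$(i)$ The ABox $\A_{\mathcal I}$ is consistent, and all derived facts $P_g$ and $T_{g,s}$ at $t$ have $g=p(t)$, where $p(0)=1$. A claim with subject $t$ yields exactly one $\nm{Out}$-fact, namely $\nm{Out}_{p(t)}$ at $t$, and it yields $\nm{Bad}$ iff it is false. Thus, $N(a,0)$ is derived if $\mathcal I$ is unsound, and no $N$-fact is derived otherwise. In the former case, completeness allows \eqref{r:N} to derive $\nm{Goal}(a,n+1)$.

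\smallskip
$(ii)$ It suffices to define the derivable $\nm{Goal}$-facts of an arbitrary consistent ABox $\A$. In it, each individual and each edge carries at most one letter at any instant.

Call $t$ \emph{open} for $a$ if $W_\sigma(a,t)\in\A$ for some $\sigma\in\Sigma$ and some $\nm{Out}_g(a,b,t)$ is derivable. This is definable. Indeed, erase the index $g$ from \eqref{r:T}--\eqref{r:Z}, and erase $s$ from $T$; we ignore the rule for $\nm{Bad}$. Each rule has at most one premise other than a letter, and it is present for all values of the erased indices. So the new rules compute the unions of the original predicates over these indices. They do so by four successive sweeps, three of which use a one-state automaton.

By \eqref{r:back} and \eqref{r:N}, $\nm{Goal}(a,\ell)$ is derivable iff it belongs to $\A$, or $W_{\fin}(a,\ell)\in\A$ and there is $k<\ell$ such that all instants in $(k,\ell)$ are open for $a$ and either
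\[
N(a,k)\in\A,\qquad\text{or}\qquad W_{\beg}(a,k)\in\A\text{ and }\nm{Err}(a,k)\text{ is derivable.}
\]
It remains to define derivability of $\nm{Err}(a,k)$, assuming that $a$ carries $\beg$ at $k$ and $\fin$ at $\ell$, and that all instants in between are open. By disjointness, no rule in \eqref{r:P}--\eqref{r:back} can carry information about $a$ or its outgoing edges into $[k,\ell]$ from outside: a step from $k-1$ needs a letter other than $\beg$ at $k$, and a step from $\ell+1$ needs a letter other than $\fin$ at $\ell$. So we work inside $[k,\ell]$.

Define an instance $\mathcal I=(w,Y,D)$ on the positions $(k,\ell)$, as follows.
\begin{itemize}
\item[--] The word $w$ is the one carried by $a$.
\item[--] The family $Y$ has a claim $y$ for each $b$ such that the edge $(a,b)$ spells $\beg\,(w,y)\,\fin$ on $[k,\ell]$ and $(w,y)\in\nm{Adm}$.
\item[--] The set $D$ contains $(t,g)$ if some $\nm{Out}_g(a,b,t)$ is in $\A$ or is derivable by \eqref{r:U}--\eqref{r:Z} alone.
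\end{itemize}
All three components are definable from $a$, $k$ and $\ell$, the last one by sweeps.

The instance is complete. Every $t\in(k,\ell)$ is open, so some $\nm{Out}_g(a,b,t)$ has a derivation. If it does not use \eqref{r:pick}, then $(t,g)\in D$. If it does, then it goes on to start the automaton for $\nm{Adm}$ at an instant with $L_{\beg}$, runs it over consecutive instants, and accepts at an instant with $L_{\fin}$. These two instants can only be $k$ and $\ell$. So $b$ gives a claim in $Y$, and its subject is $t$ by \eqref{r:Z}.

If $\mathcal I$ is unsound, then $\nm{Err}(a,k)$ is derivable. Indeed, a false claim yields $\nm{Bad}$ at $\ell$, and a false disclosure conflicts with the fact $P_{p(t)}(a,t)$ derived by \eqref{r:P}. Rule \eqref{r:back} then takes the error to $k$.

Now evaluate the decoding formulas $\pi_g$ in $\mathcal I$. We can test in $\FO(<)$ whether they define $p$: each position must satisfy exactly one of them, and the result must obey $p(t)=p(t-1)\hat w_t$, with $p(k)=1$. There are three cases, and they are distinguished by $\FO(<)$-formulas.
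\begin{itemize}
\item[--] The test fails. As $\mathcal I$ is complete, it is unsound, and so $\nm{Err}(a,k)$ is derivable.
\item[--] The test succeeds, and $\A$ contains a fact $P_g(a,t)$ or $T_{g,s}(a,b,t)$ with $k\le t<\ell$ and $g\ne p(t)$. Then $\nm{Err}(a,k)$ is derivable by \eqref{r:err} and \eqref{r:back}.
\item[--] The test succeeds, and there is no such fact. Then all derivable facts $P_g(a,t)$ and $T_{g,s}(a,b,t)$ with $k\le t<\ell$ have $g=p(t)$, and none are added at $\ell$. So the $P$-facts are definable. The $T$-facts are given by a sweep of the automaton for $\nm{True}$ over the definable letters $(\theta,p(t))$. The predicates $\nm{Bad}$, $U_g$, $V_{g,r}$, $Z_g$, $\nm{Out}_g$ and $\nm{Err}$ are then obtained, in this order, by sweeps and non-recursive rules.
\end{itemize}
Thus, derivability of $\nm{Err}(a,k)$ is definable in all cases.
\end{proof}

\section{Lossy Computations on Tokens}\label{sec:tokens}

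Let $M$ be a machine with counters $c_1,c_2$, an initial state $q_{\rm in}$ and a halting state $q_{\rm halt}$. Every non-halting state $q$ has one instruction, of the form `increment $c$ and go to $q'$' or `if $c>0$, decrement it and go to $q'$; otherwise go to $q''$'. We may assume that $q_{\rm in}$ has an increment. Whether $M$ halts when started with empty counters is undecidable (Minsky, 1967).

We run $M$ on a finite set $I$ of \emph{tokens}, which occupy the \emph{places} $\Lambda=\{\nm{pool},c_1,c_2,\nm{used},\nm{lost}\}$. A \emph{configuration} is a pair $(q,\lambda)$ with $\lambda\colon I\to\Lambda$. In the initial one, $q=q_{\rm in}$ and all tokens are in the pool. A \emph{move} is a tuple $\mu=(q,\alpha,\beta,f,q')$ with $\alpha,\beta\in\Lambda$ and $f\colon\Lambda\to\Lambda$. In a configuration $(q,\lambda)$, it can \emph{fire} on any token $i$ with $\lambda(i)=\alpha$. This puts $i$ in $\beta$, then applies $f$ to the places of all tokens, and changes the state to $q'$. The moves of $M$ are:
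\begin{itemize}
\item[--] $(q,\nm{pool},c,\mathrm{id},q')$, for an increment;
\item[--] $(q,c,\nm{used},\mathrm{id},q')$ and $(q,\nm{pool},\nm{used},f_c,q'')$, for a test, where $f_c$ sends $c$ to $\nm{lost}$ and fixes the other places;
\item[--] the \emph{restart} $(q_{\rm halt},\nm{pool},\nm{pool},f_*,q_{\rm in})$, where $f_*$ fixes $\nm{lost}$ and sends the other places to $\nm{pool}$.
\end{itemize}
One or two moves leave each state. We write $\mu_{\rm in}$ for the only move leaving $q_{\rm in}$. A \emph{play} is a sequence of successive firings.

\begin{lemma}\label{plays}
If $M$ halts, there is $B\ge2$ such that the initial configuration on $B$ tokens has an infinite play. If $M$ does not halt, no configuration has an infinite play.
\end{lemma}
\begin{proof}
If $M$ halts in $n$ steps, take $B=n+2$. Simulating its run and then restarting loses no token and leads back to the initial configuration.

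Conversely, consider an infinite play. Give a token weight $0$ in the pool, $1$ in a counter, and $2$ elsewhere. All moves other than the restart increase the total weight, so there are infinitely many restarts. Lost tokens stay lost, so between some two consecutive restarts no token is lost. This part of the play starts with empty counters and takes the zero branch of a test only when the counter is empty. It is therefore a halting run of $M$.
\end{proof}

Next, we describe all plays at once by steps with two successors. Let $I$ be non-empty and linearly ordered. A \emph{column} over $I$ is a tuple $u=(\mu,\lambda,S,J)$, where $\mu=(q,\alpha,\beta,f,q')$ is a move, $\lambda\colon I\to\Lambda$, $S\subseteq\lambda^{-1}(\alpha)$ and $J\subseteq I$. It represents the obligation to fire $\mu$ in $(q,\lambda)$ on each token of $S$ separately. The set $J$ is a tag that never changes. We identify $u$ with the word
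\[
u(i)=\bigl(\mu,\ \lambda(i),\ [i\in S],\ [i\in J]\bigr),\qquad i\in I,
\]
over the alphabet $\Gamma=\{\text{moves}\}\times\Lambda\times\{0,1\}^2$, where $[\,\cdot\,]$ is the truth value.

Write $\langle\mu,\lambda,J\rangle$ for the column with $S=\lambda^{-1}(\alpha)$. The \emph{start column for $J$} is $\langle\mu_{\rm in},\lambda_{\rm in},J\rangle$, where $\lambda_{\rm in}$ puts all tokens in the pool. A column is \emph{terminal} if $S=\emptyset$. A triple $(u,u',u'')$ of columns, with $u=(\mu,\lambda,S,J)$, is a \emph{step} in the following two cases.
\begin{description}
\item[(split)] $u'=(\mu,\lambda,S',J)$ and $u''=(\mu,\lambda,S'',J)$, where $S=S'\cup S''$.
\item[(fire)] $S=\{i\}$, firing $\mu$ on $i$ gives $(q',\lambda')$, and $u'=\langle\mu',\lambda',J\rangle$ and $u''=\langle\mu'',\lambda',J\rangle$, where $\{\mu',\mu''\}$ is the set of all moves leaving $q'$.
\end{description}
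Columns, terminal columns and steps form definable languages over $\Gamma$ and $\Gamma^3$.

\begin{lemma}\label{tables}
If $M$ does not halt, the columns over any $I$ can be listed so that each non-terminal column $u$ has a step $(u,u',u'')$ with $u'$ and $u''$ later in the list.
\end{lemma}
\begin{proof}
Choose \textbf{(fire)} if $|S|=1$, and a split into two proper subsets if $|S|>1$. Draw edges from $u$ to $u'$ and $u''$. Splits shrink $S$, so a cycle would contain a firing and give an infinite play. By Lemma~\ref{plays}, the graph is acyclic, and we sort it topologically.
\end{proof}

If $M$ halts, no such list exists even when consistency between steps is required on only $B$ of the tokens. The tag lets us allow one further exception, which will account for disclosures.

\begin{lemma}\label{bound}
Suppose $M$ halts, and take $B$ from Lemma~\ref{plays}. Let $P\subseteq I$ have $B$ elements, and let $J\subseteq I$ contain some but not all of them. Then there is no finite sequence $v_1,\dots,v_m$ of functions on $P$ such that some $v_k$ is the restriction of the start column for $J$ and, for each $k$, one of the following holds:
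\begin{itemize}
\item[--] $v_k$ is constant;
\item[--] $v_k$ is the restriction of a terminal column over $I$;
\item[--] $(v_k,v_{k'},v_{k''})$ is the restriction of a step over $I$, for some $k',k''>k$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose there is such a sequence. Fix an infinite play on $P$ from the initial configuration, and let $\mu_n$ fire on $i_n$ in $(q_n,\lambda_n)$, for $n\ge0$. Call $k$ \emph{live at stage $n$} if
\[
v_k(i)=\bigl(\mu_n,\lambda_n(i),e_i,[i\in J]\bigr)\quad\text{for all }i\in P,
\]
for some bits $e_i$ with $e_{i_n}=1$. The index of the start column is live at stage $0$. Let $k$ be the largest index that is live at some stage $n$.

The last component shows that $v_k$ is not constant, and $e_{i_n}=1$ shows that it does not come from a terminal column. So there is a step $(u,u',u'')$ restricting to $(v_k,v_{k'},v_{k''})$, with $k',k''>k$, and $i_n$ belongs to the set $S$ of $u$. If the step is a split, then $i_n\in S'$ or $i_n\in S''$, so $k'$ or $k''$ is live at stage $n$. If it is a firing, then $S=\{i_n\}$, and so $\lambda'$ restricts to $\lambda_{n+1}$. The move $\mu_{n+1}$ is $\mu'$ or $\mu''$, and it can fire on $i_{n+1}$. So $k'$ or $k''$ is live at stage $n+1$. Both cases contradict the choice of $k$.
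\end{proof}

\section{Undecidability for $\DL^{\nxt}_{horn}$ OMAQs}\label{sec:main}

We now define a claim system $\mathcal C_M$. Let $G$ be an alternating group of degree at least $5$ with $|G|\ge|\Gamma|$. We regard $\Gamma$ as a subset of $G$ and fix $g_0\in G\setminus\{1\}$. Let
\[
\Sigma=G\times\{\nm{separator},\nm{cell},\nm{row},\nm{filler}\},
\]
with $\hat\sigma$ the first component of $\sigma$. The second component gives the \emph{kind} of a position.

Cutting a word before each separator divides it into \emph{blocks}. The set of cells of a block $R$ is denoted by $I_R$; these cells play the part of tokens. A cell is \emph{on} if its value is not $1$. Suppose $I_R\ne\emptyset$. For $X\subseteq I_R$, let $\tau(X)$ be the first element of $X$, or the last cell of $R$ if $X=\emptyset$. The \emph{pointer} $\tau_R$ is $\tau(X)$ for the set $X$ of cells of $R$ that are on. There are three types of claim.

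\begin{description}
\item[(list)] The subject $t$ is a separator or a filler. The claim cuts a prefix of the word into intervals, labels each interval by an element of $G$, and labels some cells by $+$ or $-$. An interval is \emph{satisfied} if its $+$ cells are on and its $-$ cells are not. The claim is true if some interval is satisfied and the first such interval has label $p(t)$.

\item[(link)] The subject is a cell $c$ whose block immediately follows a block $R$ with $I_R\neq\emptyset$. The claim specifies an initial segment $J$ of $I_R$ and a row $r$ of $R$. For each $i\in I_R$, it makes two \emph{predictions}. For $c$, it predicts $g_0$ if $i\in J$, and $1$ otherwise. For $r$, it predicts $u(i)$, where $u$ is the start column for $J$.

\item[(inference)] The subject is a row $r$ of a block $R$ with $I_R\ne\emptyset$. The claim specifies either a terminal column $u$ over $I_R$, or a step $(u,u',u'')$ over $I_R$ together with rows $r',r''>r$ of $R$. For each $i\in I_R$, it predicts $u(i)$ for $r$ and, in the case of a step, $u'(i)$ for $r'$ and $u''(i)$ for $r''$.
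\end{description}
A link or inference is said to be \emph{over $R$}. It is true if its predictions for $i=\tau_R$ are the actual values.

A claim is written as a word with a fixed number of tracks. These record its type, its subject, the rows $r,r',r''$, the segment $J$, the labels and right ends of the intervals, the signs, and up to three columns, whose letters are placed on the cells of $R$. The conditions above are first-order conditions on these tracks and on $p$. So they give definable languages $\nm{Adm}$ and $\nm{True}$, computable from $M$.

\begin{example}\em
Suppose that one inference writes a column $u'$ for a row $r'$, and another writes a different column $u$ for the same row. No rule compares the two claims. But if both are true, then $u(\tau_R)=p(r')=u'(\tau_R)$. A first-order formula can compare $u$ with $u'$, and so it learns that the pointer is not at any cell where they differ. Thus, claims may disagree only at the price of excluding positions of the pointer.
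\end{example}

\subsection{Decoding When $M$ Halts}

\begin{lemma}\label{dec}
If $M$ halts, then $\mathcal C_M$ is decodable.
\end{lemma}
\begin{proof}
Take $B$ from Lemma~\ref{plays}, and consider a complete and sound instance. Let $R$ be a block with cells that is followed by a block $R'$. We regard a disclosure $(t,g)$ as predicting $g$ for $t$, for every $i\in I_R$.

Call $i\in I_R$ a \emph{candidate} if, for each row of $R$ and each cell of $R'$, all predictions made for $i$ by disclosures and by claims over $R$ coincide. This is definable, and $\tau_R$ is a candidate by soundness. By completeness, each row of $R$ is disclosed or is the subject of an inference, and each cell of $R'$ is disclosed or is the subject of a link. So a candidate $i$ assigns a unique predicted value $v_t(i)$ to each such position $t$. Put
\[
\nm{On}(i)=\{\,c\in I_{R'}\mid v_c(i)\ne1\,\},\qquad
\mathcal X(R')=\{\,\nm{On}(i)\mid i\text{ is a candidate}\,\}.
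\]
The set of cells of $R'$ that are actually on is $\nm{On}(\tau_R)$. Since links use initial segments,
\begin{equation}\label{mono}
\nm{On}(i)\supseteq\nm{On}(j)\quad\text{for all candidates }i\le j.
\end{equation}
In particular, $\mathcal X(R')$ is a chain under inclusion.

We show that $|\mathcal X(R')|\le B$. Otherwise, there is a set $P$ of $B$ candidates, two of which, $i$ and $j$, have $v_c(i)\ne v_c(j)$ for some cell $c$ of $R'$. This cell cannot be disclosed. So it is the subject of a link, whose segment $J$ contains exactly one of $i$ and $j$. Consider the functions $v_r$ on $P$, for the rows $r$ of $R$ in temporal order. The row named by the link gives the restriction of the start column for $J$. A disclosed row gives a constant function. Any other row is the subject of an inference, which gives one of the other two conditions of Lemma~\ref{bound}. This contradicts that lemma.

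If a block $R'$ is the first one, or follows a block without cells, then all its cells are disclosed. In this case, let the only member of $\mathcal X(R')$ be the set of its cells that are disclosed with a value other than $1$. Now every block has a definable chain of at most $B$ sets, and the set of its cells that are on is among them.

For consecutive blocks $R$ and $R'$, define a partial map from $\mathcal X(R)$ to $\mathcal X(R')$. If $R$ has no cells, both chains are singletons, and we take the map between them. Otherwise, send $X$ to $\nm{On}(\tau(X))$, provided that $\tau(X)$ is a candidate. This map sends the actual set of $R$ to the actual set of $R'$. It preserves inclusion, because $X\subseteq X'$ implies $\tau(X')\le\tau(X)$, and then \eqref{mono} applies.

Number each chain increasingly, starting from $1$. As $B$ is fixed, the numbering is definable. We obtain, at the first position of each block but the first, a definable order-preserving partial map on $\{1,\dots,B\}$. Label all other positions by the identity. The number of the actual set of a block is the image of $1$ under the composition of the labels up to that block.

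For an order-preserving partial map $\varphi$, the sequence $x,\varphi(x),\varphi^2(x),\dots$ is monotone for as long as it is defined. Hence $\varphi^B=\varphi^{B+1}$. So these maps are the letters of a counter-free DFA, with a sink state for `undefined', and a sweep defines the actual set of every block.

We have thus defined which cells are on, and hence all pointers. The value of any position can now be read from a disclosure of it or from a claim of which it is the subject.
\end{proof}

\subsection{Hardness When $M$ Does Not Halt}

Fix a Boolean formula $F(x)$ of depth at most $h\ge1$, built from literals by binary $\land$ and $\lor$. Its subformulas are called \emph{gates}; there are fewer than $2^{h+1}$ of them. A function of $x$ is \emph{determined by} a set of gates if it depends only on their values.

Our instance has to refer to itself. Cells and rows obtain their values from long runs of fillers, and the values of the fillers must in turn be expressed by claims about cells. We close this circle by keeping every value determined by $O(h)$ gates.

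A \emph{program} is a sequence of $G$-valued functions of $x$, each depending on at most one input bit. The first lemma is the construction of Barrington (1989), with a record of what its prefixes compute.

\begin{lemma}\label{prog}
Let $\varphi$ be a $G$-valued function determined by a set $K$ of gates. There is a program of length $2^{O(|K|+h)}$ with product $\varphi$ such that the product of each prefix is determined by $K$ and at most $2h+1$ further gates.
\end{lemma}
\begin{proof}
For a formula $\psi$ and $g\in G$, we define a program $\Pi(\psi,g)$ whose product is $g$ if $\psi$ is true, and $1$ otherwise. A literal needs one instruction. For $\neg\psi$, take $\Pi(\psi,g^{-1})$ followed by the constant $g$. Every element of an alternating group of degree at least $5$ is a commutator (Ore, 1951). So we can write $g=g_1g_2g_1^{-1}g_2^{-1}$ and put
\[
\Pi(\psi_1\land\psi_2,g)=\Pi(\psi_1,g_1)\;\Pi(\psi_2,g_2)\;\Pi(\psi_1,g_1^{-1})\;\Pi(\psi_2,g_2^{-1}).
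\]
Disjunction is treated by De Morgan's law. A formula of depth $d$ gets a program of length $2^{O(d)}$. A prefix of it consists of constants and whole programs for the immediate subformulas, followed by a prefix of one such program. By induction, each prefix product of a program for a gate of depth $d$ is determined by at most $2d+1$ gates.

We may assume $K\ne\emptyset$. For each truth assignment $\eta$ to $K$, let $\psi_\eta$ be a balanced conjunction of gates and negated gates saying that $K$ has the values $\eta$. Let $g_\eta$ be the corresponding value of $\varphi$, chosen arbitrarily if $\eta$ never occurs. Concatenate the programs $\Pi(\psi_\eta,g_\eta)$. Exactly one $\psi_\eta$ is true, so the product is $\varphi$. Each prefix consists of constants and whole programs for formulas determined by $K$, followed by a prefix of a program for a single gate.
\end{proof}

The second lemma evaluates gates by copying entries of sorted vectors. A \emph{sorted vector} is a tuple of Boolean functions of $x$ that is non-decreasing and ends with $1$, for every $x$. A \emph{copy step} leads from one sorted vector to another. Each new entry equals an old entry, whose index depends on at most one input bit.

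\begin{lemma}\label{sorted}
For each gate $F'$, fewer than $2^{h+1}$ copy steps lead from $(0,1)$ to $(0,F',1)$. Each vector on the way has length at most $h+3$ and is determined by at most $h+1$ gates.
\end{lemma}
\begin{proof}
Let $e\le e'$ be adjacent entries of a sorted vector $z$. Write $F'[e,e']$ for the function that equals $e'$ if $F'$ is true, and $e$ otherwise. We show by induction on the depth $d$ of $F'$ that $F'[e,e']$ can be inserted between $e$ and $e'$ in at most $2^{d+1}-1$ steps. Each vector on the way will have at most $d+1$ extra entries and will be determined by $z$ and at most $d+1$ gates.

A literal takes one step. Otherwise, let $F_1$ and $F_2$ be the immediate subformulas of $F'$, and first insert $e''=F_1[e,e']$. If $F'=F_1\land F_2$, insert $F_2[e,e'']$ between $e$ and $e''$. If $F'=F_1\lor F_2$, insert $F_2[e'',e']$ between $e''$ and $e'$. In both cases the new entry is $F'[e,e']$, and one more step deletes $e''$. During the second insertion, we keep one additional entry and depend on one additional gate, $F_1$. This gives the stated bounds. Now take $z=(0,1)$.
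\end{proof}

\begin{lemma}\label{hard}
Suppose $M$ does not halt. Then there are complete instances $\mathcal I(x)$ of $\mathcal C_M$ such that $\mathcal I(x)$ is unsound iff $F(x)=1$. The length of the word and the number of claims are $2^{O(h)}$ and do not depend on $x$. The presence of each fact in $\A_{\mathcal I(x)}$ depends on at most two bits of $x$.
\end{lemma}
\begin{proof}
Concatenate the sequences of vectors from Lemma~\ref{sorted}, for all gates, and call the result a \emph{round}. The word $w$ has one block for each vector in $2^{3h+2}$ consecutive rounds.

\emph{The word.} The block $R$ of a vector $z$ starts with a separator. It then has one cell for each entry of $z$, and one row for each column over $I_R$, in the order given by Lemma~\ref{tables}. There are at most $|\Gamma|^{h+3}$ rows. Each cell and row has an \emph{intended value} $\varphi(x)$. For a cell, it is $g_0$ if the entry is $1$, and the identity otherwise. For the row of a column $u$, it is $u(i)$, where $i$ is the first cell whose entry is $1$. In both cases, $\varphi$ is determined by the at most $h+1$ gates that determine $z$.

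Separators, cells and rows carry the identity of $G$. Immediately before each cell or row, we insert fillers that spell the program for its $\varphi$ from Lemma~\ref{prog}. Immediately after it, we insert fillers that spell the program for $\varphi^{-1}$. The product returns to $1$ after each such pair of programs. Therefore, separators have value $1$, cells and rows have their intended values, and the value of each filler is determined by at most $(h+1)+(2h+1)=3h+2$ gates. The length of $w$ is $2^{O(h)}$.

\emph{The claims.} We cover every position by a true claim or a true disclosure.
\begin{itemize}
\item[--] Separators have constant values, and so do the cells of the initial vectors $(0,1)$. We disclose them.

\item[--] Any other cell copies some entry, say the $j$th, of the vector of the preceding block $R$. That vector is sorted and ends with $1$, so its $j$th entry is $1$ iff $\tau_R$ is among the first $j$ cells. We take the link whose segment $J$ consists of these cells and whose row is that of the start column for $J$. It is true, and it depends on at most one input bit.

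\item[--] For the row of a column $u$, we take the inference that specifies $u$, if $u$ is terminal. Otherwise, we take the step $(u,u',u'')$ from Lemma~\ref{tables}, with the rows of $u'$ and $u''$. This inference is true wherever the pointer is.

\item[--] Let the value of a filler $t$ be determined by a set $K$ of at most $3h+2$ gates. Assign one of the first $2^{|K|}$ rounds to each truth assignment $\eta$ to $K$, and let these rounds be the intervals of a list claim. In the round for $\eta$, and for each $F'\in K$, label the middle cell of the final vector $(0,F',1)$ by $+$ or $-$ according to $\eta(F')$. Label the round by the value of $t$ that $\eta$ determines, or arbitrarily if $\eta$ never occurs. Exactly one interval is satisfied, and its label is $p(t)$. This claim does not depend on $x$.
\end{itemize}
So far the instance is complete and sound. Finally, add the disclosure $(t^*,1)$, where $t^*$ is the middle cell of a final vector $(0,F,1)$. It is false iff $F(x)=1$.

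Each letter of $w$ and each letter of a claim depends on at most one input bit, and the disclosures depend on none. This gives the last assertion.
\end{proof}

\subsection{Proofs of Theorems A and B}

\begin{proof}[Proof of Theorem A]
Let $\q_M$ be the OMAQ that Lemma~\ref{enc} provides for $\mathcal C_M$. If $M$ halts, it is $\FO(<)$-rewritable by Lemmas~\ref{dec} and~\ref{enc}\,$(ii)$.

Suppose $M$ does not halt. Every language in $\NC$ has formulas of depth logarithmic in the input length, with negations only in literals. For such formulas, Lemmas~\ref{hard} and~\ref{enc}\,$(i)$ give a polynomial-size, constant-depth reduction to answering $\q_M$. So this problem is $\NC$-hard. In particular, parity reduces to it, and so it is not in $\AC$. Hence $\q_M$ has no first-order rewriting, whatever numerical predicates are allowed. Thus, each of the three properties in the theorem holds for $\q_M$ iff $M$ halts.
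\end{proof}

\begin{proof}[Proof of Theorem B]
Suppose $f$ exists. Given $M$, list the $\FO(<,\equiv)$-formulas of size at most $f(|\q_M|)$ over the vocabulary of $\q_M$; up to renaming variables, there are finitely many. The certain answers to $\q_M$ over a given ABox can be computed by applying its rules. So we can search, for each formula on the list, for an ABox on which it is wrong. By Theorem A, all of these searches succeed iff $M$ does not halt. This makes non-halting recursively enumerable, which is impossible.
\end{proof}

\section{$\FO(\RPR)$-Rewritability of OMPIQs}\label{sec:rpr}

We now prove Theorem C. Covering axioms allow an OMPIQ to simulate recursive rules, by asking for a place where a rule is violated. This device is familiar from the atemporal case (Bienvenu et al., 2014). We use \emph{rules} $\beta\to A$, where $A$ is a concept name and $\beta$ is a non-empty conjunction of concepts $\exists S'.\nxt^kA'$. Here $S'$ is one of the role names $S,S_{-1},S_0,S_1$, and $\nxt^k$ shifts time by $k\in\Z$. There are two groups of rules, with disjoint sets of concept names.

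\emph{The rules for $M$.} We may assume that $M$ has a one-way infinite tape. Write a configuration as a word between two end markers, with the head represented by a state-symbol pair. The right marker is pushed outwards when the head reaches it. Each letter has a concept name, and configurations are written along timelines. The rules use the role $S$. From $\nm{Start}(b,t)$, they derive the initial configuration, with the head at $t$, on each $b'$ with $S(b',b)$. From a configuration on $b$, they derive the next one on each such $b'$, letter by letter. The premises for an inner letter are the old letter and its two neighbours. Those for a marker, or for the letters that replace it when the tape grows, are the old marker and its inner neighbour. No rule has a halting head as a premise.

Let $E_1$ be the initial configuration, and $E_{k+1}$ the set of positioned letters derived in one step from $E_k$. If $M$ accepts, some $E_B$ contains an accepting head. If $M$ rejects, no $E_k$ does, and $E_B=\emptyset$ for some $B$: the rejecting head leaves a gap, which widens at every step.

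\emph{The rules for a hard problem.} Fix a deterministic linear bounded automaton $M'$ with a \textsc{PSpace}-complete language. Write its configurations on inputs of length $n$ as cyclic words of length $n+1$, with one separator, so that they evolve by a local function $f$ of three consecutive letters. For all letters $e_{-1},e_0,e_1$, take the rule
\[
\exists S_{-1}.\nxt_P C_{e_{-1}}\sqcap\exists S_0.\nxt_P C_{e_0}\sqcap\exists S_1.\nxt_P C_{e_1}\ \to\ C_{f(e_{-1},e_0,e_1)}.
\]

\emph{The query.} Let $\nm{Acc}$ be the set of concept names for the accepting heads of $M$ and $M'$, and let $H$ be a fresh role name. The $\DL^\Box_{krom/core}$ ontology $\TO$ makes each role name $S'$, including $H$, rigid by means of $S'\sqsubseteq\Box_FS'$ and $S'\sqsubseteq\Box_PS'$. It also contains
\[
S_i\sqsubseteq S\quad(i=-1,0,1),\qquad \top\sqsubseteq A\sqcup\overline A\quad(A\text{ a concept name in the rules}),\qquad \Box_F\overline{\nm{Start}}\sqsubseteq\bot,
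\]
where the $\overline A$ are fresh concept names. Put $\q=(\TO,\varkappa)$, with
\[
\varkappa=\exists H.\Diamond_P\Diamond_F\Bigl(\ \bigsqcup_{A\in\nm{Acc}}A\ \ \sqcup\bigsqcup_{\text{rules }\beta\to A}(\beta\sqcap\overline A)\Bigr).
\]

Fix an ABox $\A$ and an individual $a$. Close the role facts under the role inclusions, and let $X$ be the set of $H$-successors of $a$. A \emph{schedule} is a set of $\nm{Start}$-facts that has arbitrarily large timestamps for every individual of $\A$. Its \emph{closure} is obtained by adding it to $\A$ and applying the rules at members of $X$. A schedule is \emph{bad} if, in its closure, some $b\in X$ satisfies at some instant $t$ either a concept in $\nm{Acc}$, or the body of a rule $\beta\to A$ with $\overline A(b,t)\in\A$.

\begin{lemma}\label{sched}
For $t\in\nm{tem}(\A)$, the pair $(a,t)$ is a certain answer to $\q$ iff all schedules are bad.
\end{lemma}
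\begin{proof}
Consider a model in which $a$ does not satisfy $\varkappa$. It contains a schedule, by the axioms for $\nm{Start}$, and it satisfies the rules at members of $X$, by the covering axioms. So it contains the closure of this schedule, and the schedule is not bad.

Conversely, take the closure of a schedule that is not bad, and add $\overline A$ wherever $A$ is absent. This is a model of $\TO$ and $\A$. If the body of $\beta\to A$ holds at a member of $X$, then $A$ holds there, and so $\overline A$ could only come from $\A$. Hence $a$ does not satisfy $\varkappa$.
\end{proof}

Call a schedule \emph{$d$-sparse} if its facts are at temporal distance greater than $d$ from each other and from $\nm{tem}(\A)$. Such schedules exist for every $d$.

\begin{proof}[Proof of Theorem C]
Suppose $M$ accepts. If $X$ contains an $S$-walk with $B+1$ vertices, every schedule is bad, because a $\nm{Start}$-fact at the last vertex produces $E_B$ at the first one. Suppose it contains no such walk. Since $S_i\sqsubseteq S$, each branch of a derivation tree follows an $S$-walk in $X$, apart from its leaf. So badness is witnessed by a tree of one of finitely many shapes. The concept facts used by such a tree, including any fact $\overline A(b,t)$, lie within some fixed temporal distance $d$ of each other.

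For a $d$-sparse schedule, these facts either all belong to $\A$, or are all the same fact of the schedule. A tree of the first kind makes every schedule bad. So does a tree of the second kind, because roles are rigid and the tree can be shifted in time. By Lemma~\ref{sched}, $(a,t)$ is a certain answer iff there is a long walk or a tree of one of these two kinds. This is a finite disjunction of patterns that consist of role facts at arbitrary instants and concept facts at prescribed distances from each other. So $\q$ is $\FO(<)$-rewritable.

Suppose $M$ rejects. Given an input of length $n$ for $M'$, take individuals $a$ and $b_{j,l}$, for $j\in\Z_{n+1}$ and $l\in\Z_{B+1}$; we call $l$ the \emph{layer}. The ABox contains all facts $H(a,b_{j,l},0)$ and $S_i(b_{j,l+1},b_{j+i,l},0)$, and it writes the initial configuration of $M'$ on layer $0$ at instant $0$. The second group of rules derives exactly the $t$th configuration of $M'$ at instant $t\ge0$, on layer $t \bmod (B+1)$. So all schedules are bad if $M'$ accepts.

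If $M'$ does not accept, take a $d$-sparse schedule with $d$ large. The premises of any rule lie in a single layer. So a $\nm{Start}$-fact in layer $l$ produces only letters of $E_k$, shifted in time, in layer $l+k$, for $1\le k<B$. These layers are distinct, and letters produced by different $\nm{Start}$-facts are too far apart to be combined. No accepting head is derived, and the ABox has no facts $\overline A(b,t)$, so the schedule is not bad. This is a logarithmic-space reduction, and so answering $\q$ is \textsc{PSpace}-hard. By the space hierarchy theorem, $\q$ is not $\FO(\RPR)$-rewritable.

The machines that accept the empty input and those that reject it are recursively inseparable. So $\FO(\RPR)$-rewritability is undecidable.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the first-order rewritable queries of Horn temporal \DL{} cannot be recognised, even among atomic queries, and that their smallest rewritings have no computable size bound. The source of the difficulty is that the edges of one individual can carry unboundedly many claims about its timeline. No automaton compares these claims with each other, but a first-order formula can, and what it learns from them depends on an undecidable property. The following questions remain.

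\begin{description}
\item[(smaller fragments)] Theorem A uses conjunction and the operators $\nxt_F,\nxt_P$ in role inclusions. Is $\FO(<)$-rewritability decidable for OMAQs with core role inclusions, or with box operators only? What about Horn OMPIQs with core role inclusions?

\item[(degree)] By Theorem A, $\FO(<)$-rewritability of $\DL^{\nxt}_{horn}$ OMAQs is $\Sigma^0_1$-hard, and its definition places it in $\Sigma^0_2$. Is it recursively enumerable?

\item[(trichotomy)] Every \LTL{} OMQ is in $\AC$, or in $\mathrm{ACC}^0$ but not $\AC$, or $\NC$-complete, and membership in $\AC$ coincides with $\FO(<,\equiv)$-rewritability (Kurucz et al., 2023). Theorem A rules out an effective classification in two dimensions. Do these statements themselves remain true for Horn OMAQs and OMPIQs?
\end{description}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
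\item Artale, A., Gnatenko, A., Ryzhikov, V., \& Zakharyaschev, M. (2025). On deciding the data complexity of answering linear monadic datalog queries with LTL operators. In \emph{Proc.\ ICDT}. arXiv:2501.13762.
\item Artale, A., Kontchakov, R., Kovtunova, A., Ryzhikov, V., Wolter, F., \& Zakharyaschev, M. (2021). First-order rewritability of ontology-mediated queries in linear temporal logic. \emph{Artificial Intelligence}, 299. arXiv:2004.07221.
\item Artale, A., Kontchakov, R., Kovtunova, A., Ryzhikov, V., Wolter, F., \& Zakharyaschev, M. (2022). First-order rewritability and complexity of two-dimensional temporal ontology-mediated queries. \emph{Journal of Artificial Intelligence Research}, 75. arXiv:2111.06806.
\item Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC$^1$. \emph{Journal of Computer and System Sciences}, 38.
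\item Barrington, D. A. M., Compton, K., Straubing, H., \& Th\'erien, D. (1992). Regular languages in NC$^1$. \emph{Journal of Computer and System Sciences}, 44.
\item Barrington, D. A. M., Lu, C.-J., Miltersen, P. B., \& Skyum, S. (1998). Searching constant width mazes captures the AC$^0$ hierarchy. In \emph{Proc.\ STACS}.
\item Bienvenu, M., ten Cate, B., Lutz, C., \& Wolter, F. (2014). Ontology-based data access: A study through disjunctive datalog, CSP, and MMSNP. \emph{ACM Transactions on Database Systems}, 39.
\item Calvanese, D., De Giacomo, G., Lembo, D., Lenzerini, M., \& Rosati, R. (2007). Tractable reasoning and efficient query answering in description logics: The DL-Lite family. \emph{Journal of Automated Reasoning}, 39.
\item Compton, K. J., \& Laflamme, C. (1990). An algebra and a logic for NC$^1$. \emph{Information and Computation}, 87.
\item Cosmadakis, S. S., Gaifman, H., Kanellakis, P. C., \& Vardi, M. Y. (1988). Decidable optimization problems for database logic programs. In \emph{Proc.\ STOC}.
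\item Dufourd, C., Finkel, A., \& Schnoebelen, Ph. (1998). Reset nets between decidability and undecidability. In \emph{Proc.\ ICALP}.
\item Furst, M., Saxe, J. B., \& Sipser, M. (1984). Parity, circuits, and the polynomial-time hierarchy. \emph{Mathematical Systems Theory}, 17.
\item Gaifman, H., Mairson, H., Sagiv, Y., \& Vardi, M. Y. (1993). Undecidable optimization problems for database logic programs. \emph{Journal of the ACM}, 40.
\item Kuperberg, D. (2023). Positive first-order logic on words and graphs. \emph{Logical Methods in Computer Science}, 19. arXiv:2201.11619.
\item Kurucz, A., Ryzhikov, V., Savateev, Y., \& Zakharyaschev, M. (2023). Deciding FO-rewritability of regular languages and ontology-mediated queries in linear temporal logic. \emph{Journal of Artificial Intelligence Research}, 76. arXiv:2207.06210.
\item Mayr, R. (2003). Undecidable problems in unreliable computations. \emph{Theoretical Computer Science}, 297.
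\item McNaughton, R., \& Papert, S. (1971). \emph{Counter-Free Automata}. MIT Press.
\item Minsky, M. L. (1967). \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.
\item Ore, O. (1951). Some remarks on commutators. \emph{Proceedings of the American Mathematical Society}, 2.
\item Sch\"utzenberger, M. P. (1965). On finite monoids having only trivial subgroups. \emph{Information and Control}, 8.
\end{list}

\end{document}
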